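\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}

\title{Marginalization removes critical slowing down\\ where multi-grid Monte Carlo cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate marginal distributions have long been proposed as a cure for the slow convergence of Monte Carlo methods on fine meshes. Here the cure is proved to work for a model on which multi-grid methods are proved to fail. For the sine-Gordon model on $N$ sites, in the continuum scaling with any $\beta<8\pi$ and any coupling, approximate marginals are constructed that yield exact independent samples in $N(\log N)^{O(1)}$ expected operations. For $4\pi<\beta<8\pi$, every scheme of heat bath updates along directions chosen independently of the state needs $N^{\beta/2\pi-2-o(1)}$ updates to decorrelate. This covers all multi-grid cycles and all linear interpolations. The exponent exceeds one for $\beta>6\pi$ and tends to two as $\beta\to8\pi$.
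\end{abstract}

\section{Introduction}

Markov chains that sample a random field usually slow down as the mesh is refined, because a local move barely changes a long wavelength feature. Coarse variables can be used against this problem in two ways. One may move them while the fine variables are held fixed, as in the multi-grid Monte Carlo method of Goodman and Sokal \cite{GS}. Or one may integrate the fine variables out, draw the coarse ones from an approximation to their marginal distribution, and then fill in the fine variables anew.

The second approach was pursued by Brandt and Ron \cite{BR}, Chorin \cite{Ch} and Stinis \cite{St}. In \cite{We}, Weare introduced parallel marginalization, in which Metropolis swaps between levels keep the target distribution exact however poor the marginals are. He assumes that suitable marginals are available, and his evidence of acceleration is numerical. Learned multiscale samplers have since performed well in experiments \cite{MOBM,Si}. This leaves two basic questions. Can marginals be accurate enough for a swap of the whole field to be accepted on every mesh, and still be cheap to evaluate? And can they achieve anything that multi-grid moves cannot?

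This paper answers both questions affirmatively for a standard test problem, the sine-Gordon model. Let $\Lambda=(\mathbb{Z}/n\mathbb{Z})^2$ with $n=2^J$ and $N=n^2$. The target density is
\begin{equation}\label{target}
\pi_0(\phi)\propto\exp\Big(-\frac{\|\nabla\phi\|_2^2}{2\beta}+V(\phi)\Big),
\qquad V(\phi)=\zeta\sum_{x\in\Lambda}\cos\phi(x),
\end{equation}
where $\nabla\phi$ lists the differences across edges. Fields that differ by a constant multiple of $2\pi$ are identified. The parameters are
$$
0<\beta<8\pi,\qquad \kappa=2-\frac{\beta}{4\pi},\qquad \zeta=\lambda n^{-\kappa},
$$
with $\lambda>0$ fixed and arbitrary. This is the scaling of the continuum limit on the unit torus.

Function space samplers with mesh independent rates \cite{HSV} require a limit that has a density with respect to a Gaussian measure. The free field serves this purpose only below $4\pi$; singularity for the massive model with $4\pi\le\beta<6\pi$ is proved in \cite{GM}. Log-Sobolev inequalities for the massive model are due to Bauerschmidt and Bodineau \cite{BB} for $\beta<6\pi$ and to Radu \cite{Ra} for $\beta<8\pi$. They give the local dynamics a relaxation time of order $n^2$ in lattice units, which corresponds to work of order $N^2$. In the rough phase $\beta>8\pi$, a failure of multi-grid was predicted from approximate acceptance rates by Grabenstein and Pinn \cite{GP} and observed in \cite{GMi}.

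Theorem \ref{upper} below gives exact samples from \eqref{target} at a polylogarithmic cost per site for every $\beta<8\pi$. Theorem \ref{lower} shows that for $\beta>6\pi$ the cost per site of every heat bath multi-grid scheme grows like a power of $N$. I know of no earlier sampler for this model with a proved near linear cost when $\beta\ge4\pi$, and of no earlier proof of such a lower bound.

The construction borrows from constructive field theory. Truncated cumulant expansions, combined with a separate treatment of large fields, were used to prove ultraviolet stability in \cite{BGN,NRS}. The different scaling of charged and neutral terms is central to \cite{DH}, and Polchinski's flow equation was applied to this model in \cite{BK}. Recent treatments of the whole range $\beta<8\pi$ are \cite{BRV} and, for perturbation theory, \cite{Me}. For wavelets in renormalization see \cite{Ba}. The closest precedent for the proposal used here is the reference measure built scale by scale for $\Phi^4_3$ in \cite{BG}, with respect to which the target has a uniformly integrable density. For exact sampling I need a \emph{bounded} density, and a fast algorithm to evaluate it.

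The next section constructs and analyzes the sampler. Section 3 proves the lower bound.

\section{Parallel marginalization for the sine-Gordon model}

In this section, constants $C,c>0$ depend on $\beta$, on an upper bound for $\lambda$, and on the indices $m$ and $A$ where these appear. They never depend on $J$. Distances are taken in the maximum norm on the torus. One operation is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function or the error function, or a draw of a uniform or Gaussian variable.

The variables to be eliminated are the coefficients of the field in a periodic Meyer wavelet basis (see \cite{Da}). Let $m_0$ be an even, $2\pi$-periodic function of Gevrey class 2, built as usual from $e^{-1/x}$, with $m_0=1$ on $[-\pi/3,\pi/3]$ and $m_0(\theta)^2+m_0(\theta+\pi)^2=1$. Put $m_1(\theta)=e^{-i\theta}m_0(\theta+\pi)$ and $\chi=m_0\mathbf{1}_{[-\pi,\pi]}$.

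For $1\le j\le J$ let $\ell_j=2^{J-j}$. The indices $4^{j-1}\le k<4^j$ have \emph{level} $j_k=j$. They label the pairs of a center $x_k\in2\ell_j\mathbb{Z}^2/n\mathbb{Z}^2$ and a type $e\in\{0,1\}^2\setminus\{0\}$. Define $v_k$ by its Fourier transform
$$
\hat v_k(p)=2\ell_j\,e^{-ip\cdot x_k}\prod_{a=1}^2m_{e_a}(\ell_jp_a)\,\chi(\ell_jp_a/2),
\qquad p\in\tfrac{2\pi}{n}\mathbb{Z}^2\cap(-\pi,\pi]^2,
$$
omitting $\chi$ when $j=J$. These functions result from iterating the filter bank $(m_0,m_1)$, so they are an orthonormal basis of the real functions of mean zero. Set
$$
\psi_k=\sqrt{\beta}\,(-\Delta)^{-1/2}v_k,\qquad \omega_k(x)=1+|x-x_k|/\ell_{j_k}.
$$

\begin{lem}\label{wave}
(a) $|\psi_k(x)|+\ell_{j_k}|\nabla\psi_k(x)|\le C\exp(-c\,\omega_k(x)^{1/2})$. If $j_k<J$, the trigonometric polynomial $\psi_k$ and its gradient obey the same bound at $x+iy$, for $x\in\mathbb{R}^2$ and $|y|\le\ell_{j_k}$.

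(b) $\sum_{j_k\le j}\psi_k(x)^2=\frac{\beta}{2\pi}\log 2^j+O(1)$.
\end{lem}
\begin{proof}
In the variable $\theta=\ell_jp$, the function $\ell_j^{-2}e^{ip\cdot x_k}\hat\psi_k$ vanishes near the origin and has uniform Gevrey bounds. It is supported in $\pi/3\le|\theta|\le4\pi/3$ if $j<J$ and is periodic if $j=J$. The factors that produce gradients and, for $j<J$, imaginary shifts preserve these bounds. Part (a) follows from the decay of Fourier transforms of Gevrey functions and Poisson summation.

The span of levels $1,\dots,j$ contains all frequencies $0<|p|\le c/\ell_j$ and involves none beyond $C/\ell_j$. So the sum in (b) lies between the sums of $\beta/(4N\sum_a\sin^2(p_a/2))$ over $0<|p|\le c/\ell_j$ and over $0<|p|\le C/\ell_j$. Both equal $\frac{\beta}{2\pi}\log(n/\ell_j)+O(1)$.
\end{proof}

Write
$$
\phi_k=\xi_0+\xi_1\psi_1+\dots+\xi_k\psi_k,\qquad \phi=\phi_{N-1},\qquad \xi_0\in[0,2\pi).
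$$
With $\gamma$ the standard normal density, the target becomes
$$
\pi_0(\xi)=\frac{e^{V(\phi)}}{2\pi\cZ}\prod_{k\ge1}\gamma(\xi_k).
$$
For real $0\le s\le r\le N-1$, let $\eta_{s,r}$ be the centered Gaussian field with covariance $\int_s^r\psi_{\lceil u\rceil}\otimes\psi_{\lceil u\rceil}\,du$. Define $W^m_s$ by the expansion
\begin{equation}\label{cum}
\log\E\, e^{tV(\phi+\eta_{s,N-1})}=\sum_{m\ge1}t^mW_s^m(\phi).
\end{equation}
At $t=1$ and $s=k$ the left side determines the exact marginal of $\xi_0,\dots,\xi_k$. Only finitely many coefficients will be used, and convergence at $t=1$ is not assumed. Fix an integer $M$ with $\kappa(M+1)>3$ and put
$$
D_k^m(u)=W_k^m(\phi_{k-1}+u\psi_k)-W_k^m(\phi_{k-1}),\qquad D_k=\sum_{m\le M}D_k^m.
$$
The natural approximation to the conditional density of $\xi_k$ is proportional to $\gamma e^{D_k}$. It has to be modified where the field is rough. Roughness at level $j$ is measured by
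$$
\Phi_j(x)=1+\sum_{k\ge1:\ j_k\le j}\frac{\ell_j}{\ell_{j_k}}\,|\xi_k|\,\omega_k(x)^{-3}.
$$
For $j_k\le j$, the definition and Lemma \ref{wave} give
\begin{equation}\label{Phi}
\ell_j|\nabla\phi_k|\le C\Phi_j,\qquad
\Phi_j(y)\le\Phi_j(x)\Big(1+\frac{|x-y|}{\ell_j}\Big)^3,\qquad
\Phi_j\le2\Phi_{j+1}.
\end{equation}

Let $g_j=2^{-\kappa j}$ and $\tau_j=g_j^{1/2}$. Functions $F_k(u)$, which may depend on $\xi_0,\dots,\xi_{k-1}$, are called \emph{admissible} if the following hold, with $j=j_k$ and a constant $j_1$:
\begin{enumerate}
\item[(i)] $F_k(u)=u^2/4$ for $|u|>j$, and $|F_k(u)|\le\tau_j$ for $|u|\le j$;
\item[(ii)] $|F_k(u)-D_k(u)|\le CN^{-2}$ for $|u|\le j$, whenever $j\ge j_1$ and $\Phi_j(x_k)\le8j^2$.
\end{enumerate}
Such functions are constructed in Section 2.3. Given them, set
$$
q_k(u)=\frac{\gamma(u)e^{F_k(u)}}{Z_k},\qquad Z_k=\int\gamma e^{F_k},\qquad
q(\xi)=\frac1{2\pi}\prod_{k\ge1}q_k(\xi_k).
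$$

\begin{alg}\label{alg}
One sweep from the state $\xi'$ consists of two steps.
\begin{enumerate}
\item Draw $\xi_0$ uniformly, and then draw $\xi_k$ from $q_k$ for $k=1,\dots,N-1$.
\item Replace $\xi'$ by $\xi$ with probability $\min\{1,\ \pi_0(\xi)q(\xi')/(\pi_0(\xi')q(\xi))\}$.
\end{enumerate}
\end{alg}

This is an instance of parallel marginalization. For $1\le l\le J$ take $\pi_l$ to be the marginal of $q$ on $\xi_0$ and the levels up to $J-l$. Use Algorithm 1 of \cite{We} with one reference sample, drawn from the conditional of $q$. Refresh the coarsest chain and attempt the swaps from coarse to fine. Every swap but the last is accepted, and the finest chain performs Algorithm \ref{alg}.

\begin{thm}\label{upper}
Let $0<\beta<8\pi$ and $\lambda>0$. There is a constant $C$ such that for every $J$ the $F_k$ can be chosen so that
$$
\pi_0\le Cq\quad\text{everywhere}
$$
and a sweep takes at most $CN(\log N)^C$ expected operations. From any initial state, the total variation distance to $\pi_0$ after $T$ sweeps is at most $(1-1/C)^T$. An exact sample from $\pi_0$ can be drawn in $CN(\log N)^C$ expected operations, including all preprocessing.
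\end{thm}

The proof occupies the rest of this section.

\subsection{Approximation of the marginal densities}

Let $\partial_k$ denote differentiation in the direction $\psi_k$. For $s\in(k-1,k)$, the left side $W$ of \eqref{cum} satisfies Polchinski's equation $-\partial_sW=\frac12\partial_k^2W+\frac12(\partial_kW)^2$. By Duhamel's formula and induction, $W^m_s=\sum_xW^m_{x,s}$, where
\begin{align}
W^1_{x,s}(\phi)&=\zeta\,\E\cos\big(\phi(x)+\eta_{s,N-1}(x)\big),\notag\\
W^m_{x,s}(\phi)&=\int_s^{N-1}\E\,S^m_{x,r}(\phi+\eta_{s,r})\,dr\qquad(m\ge2),\label{duh}\\
S^m_{x,r}&=\frac12\sum_{m'=1}^{m-1}\partial_kW^{m'}_{x,r}\ \partial_kW^{m-m'}_r\qquad(k=\lceil r\rceil).\notag
\end{align}
These functions are even in $\phi$, and with $S^1=0$,
\begin{equation}\label{flow}
-\partial_sW^m_{x,s}=\tfrac12\partial_k^2W^m_{x,s}+S^m_{x,s}.
\end{equation}

An \emph{atom} of level $j$ is a function
$$
\mathsf{a}(\phi)=\exp\Big(i\sum_{a=1}^{p'}\sigma_a\phi(y_a)\Big)\prod_{b=1}^p\ell_j\nabla\phi(e_b).
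$$
Here the $y_a$ are sites, the $e_b$ are oriented edges, $\sigma_a\in[-1,1]$, and the \emph{charge} $\sum\sigma_a$ is an integer. Its radius $r_x(\mathsf{a})$ is $1+d/\ell_j$, where $d$ is the largest distance from $x$ to a site that it involves.

For a family of functions, write $F=O_{x,j}(\delta)$ if $F=\int\mathsf{a}\,d\nu(\mathsf{a})$ for a complex measure $\nu$ on atoms of level $j$, with $p+p'$ uniformly bounded and
$$
\int r_x^A\,d|\nu|\le C_A\delta\quad\text{for every }A.
$$
Say that $s$ lies in level $j$ if $s\in[k-1,k]$ with $j_k=j$.

\begin{lem}\label{contract}
Let $s\le r$ lie in levels $j\le l$ respectively, and put $\delta=\ell_l/\ell_j$. If $F$ is even and $F=O_{x,l}(1)$, then
$$
\E F(\cdot+\eta_{s,r})=\mathrm{const}+O_{x,j}(\delta^{\beta/4\pi}).
$$
\end{lem}
\begin{proof}
Let $\Gamma$ be the covariance of $\eta=\eta_{s,r}$. Summing the bounds of Lemma \ref{wave} over levels gives
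\begin{gather*}
\ell_l|\nabla\Gamma|+\ell_l^2|\nabla\nabla'\Gamma|\le C,\qquad
\Gamma(x,x)\ge\tfrac{\beta}{2\pi}\log\tfrac1\delta-C,\\
|\Gamma(x,y)-\Gamma(x,x)|\le C\log(2+|x-y|/\ell_l),
\end{gather*}
where $\nabla'$ acts on the second argument. For an atom of level $l$, put $\rho=\sum\sigma_a\mathbf{1}_{y_a}$. Then
$$
\E\,\mathsf{a}(\phi+\eta)=e^{-\rho\cdot\Gamma\rho/2}\,e^{i\rho\cdot\phi}\ \E\prod_b\ell_l\nabla(\phi+\eta+i\Gamma\rho)(e_b).
$$
This is a sum of boundedly many atoms of level $l$ on the same sites, with coefficients at most $Ce^{-\rho\cdot\Gamma\rho/2}$. An atom of level $l$ with $p$ gradient factors is $\delta^p$ times an atom of level $j$ of no larger radius. There are three cases for the resulting atoms.

If the charge $Q$ is not zero, write $\rho=Q\mathbf{1}_x+\sum\sigma_a(\mathbf{1}_{y_a}-\mathbf{1}_x)$. Expanding the square gives $\rho\cdot\Gamma\rho\ge\Gamma(x,x)-C\log(2r_x)$. So the coefficient is at most $Cr_x^C\delta^{\beta/4\pi}$.

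If $Q=0$ and $p\ge2$, it suffices that $\delta^2\le\delta^{\beta/4\pi}$.

If $Q=0$ and $p\le1$, sum along shortest paths to write $\rho\cdot\phi=\sum\sigma_a(\phi(y_a)-\phi(x))$ as a combination of factors $\ell_l\nabla\phi(e)$ of total weight at most $Cr_x$. Expand $e^{i\rho\cdot\phi}$ by Taylor's formula with integral remainder of order $2-p$. The atom becomes an affine function of $\phi$ plus atoms with two gradient factors. These have total weight at most $Cr_x^2$ and radius at most $Cr_x$, so they fall under the second case.

The expectation is therefore affine up to $O_{x,j}(\delta^{\beta/4\pi})$. It is also even, so averaging over $\phi\mapsto-\phi$ removes the linear term.
\end{proof}

\begin{propn}\label{pert}
For all $m$ and $A$, and for $s\in[k-1,k]$ with $j=j_k$,
\begin{gather}
W^m_{x,s}=\mathrm{const}+O_{x,j}(\ell_j^{-2}g_j^m),\label{W1}\\
\partial_kW^m_{x,s},\ \ \partial_k^2W^m_{x,s},\ \ S^m_{x,s}\ =\ O_{x,j}\big(\ell_j^{-2}g_j^m\,\omega_k(x)^{-A}\big),\label{W2}
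\end{gather}
where $s>k-1$ in the case of $S^m_{x,s}$.
\end{propn}
\begin{proof}
By Lemma \ref{wave}(b), $W^1_{x,s}$ is $\cos\phi(x)$ times a coefficient at most $C\zeta\ell_j^{-\beta/4\pi}=C\lambda\ell_j^{-2}g_j$. This is \eqref{W1} for $m=1$.

Applying $\partial_k$ to an atom gives atoms on the same sites, with coefficients $i\sigma_a\psi_k(y_a)$ or $\ell_j\nabla\psi_k(e_b)$. These are at most $Cr_x^A\omega_k(x)^{-A}$. So \eqref{W1} implies the first two bounds in \eqref{W2} at the same order.

Now assume the claims at orders below $m$. Since $r_x\le r_y\,\omega_k(x)\omega_k(y)$, the sum $\partial_kW_s^{m-m'}=\sum_y\partial_kW^{m-m'}_{y,s}$ has a representation with $\int r_x^Ad|\nu|\le Cg_j^{m-m'}\omega_k(x)^A$. A product of atoms is an atom, and $\partial_kW^{m'}_{x,s}$ decays faster than every power of $\omega_k(x)$. This proves \eqref{W2} for $S^m$.

Finally, $\sum_{j_k=l}\omega_k(x)^{-3}\le C$ for each level $l$. Applying Lemma \ref{contract} to \eqref{duh} therefore gives \eqref{W1}, because
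$$
\sum_{l\ge j}\ell_l^{-2}g_l^m\Big(\frac{\ell_l}{\ell_j}\Big)^{\beta/4\pi}
=\ell_j^{-2}g_j^m\sum_{l\ge j}2^{-(m-1)\kappa(l-j)}\le C\ell_j^{-2}g_j^m.\qedhere
$$
\end{proof}

Define
\begin{gather*}
U_{x,k}=\sum_{m\le M}\big(W^m_{x,k}(\phi_k)-W^m_{x,k}(0)\big),\qquad I_{x,k}=U_{x,k}-U_{x,k-1},\\
L_k=\sum_{m\le M}(W^m_{k-1}-W^m_k).
\end{gather*}
By \eqref{Phi}, each gradient factor of an atom is at most $C\Phi_j(x)r_x^3$ on the segment from $\phi_{k-1}$ to $\phi_k$. Also $|\xi_k|\le\Phi_j(x)\omega_k(x)^3$. Integrate \eqref{W2} in the direction $\psi_k$ and, using \eqref{flow}, in $s$. Together with \eqref{W1}, this gives a constant $B$ such that for $j=j_k$, $m\le M$, every $A$ and \emph{every} $\xi$,
\begin{gather}
|U_{x,k}|\le C\ell_j^{-2}g_j\Phi_j(x)^B,\qquad
|I_{x,k}|\le C\ell_j^{-2}g_j\Phi_j(x)^B\omega_k(x)^{-A},\label{UI}\\
|D^m_k(u)|\le Cg_j^m\big(\Phi_j(x_k)+|u|\big)^B,\qquad
|W^m_{k-1}(0)-W^m_k(0)|\le Cg_j^m.\label{DL}
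\end{gather}

\subsection{Bounds on the acceptance probabilities}

Put $\mathcal{W}=\sum_{m\le M}W_0^m(0)$ and $w=\cZ e^{-\mathcal{W}}\pi_0/q$. Since $\sum_kL_k(0)=\mathcal{W}-V(0)$,
\begin{equation}\label{logw}
\log w=\sum_xU_{x,N-1}-\sum_{k\ge1}G_k,\qquad G_k=F_k(\xi_k)-\log Z_k+L_k(0).
\end{equation}
Call an index $k\ge1$ \emph{exceptional} if $|\xi_k|>j_k$. Call it \emph{good} if it is not exceptional and $\Phi_{j_k}(x_k)\le8j_k^2$. By (i) and \eqref{DL}, for every $k$,
\begin{equation}\label{G}
G_k=\tfrac14\xi_k^2\,\mathbf{1}\{k\text{ is exceptional}\}+O(\tau_{j_k}).
\end{equation}

\begin{lem}\label{step}
If $k$ is good and $j=j_k$ is large enough, then $|\sum_xI_{x,k}-G_k|\le C8^{-j}$.
\end{lem}
\begin{proof}
By definition, $\sum_xI_{x,k}=D_k(\xi_k)-L_k(\phi_{k-1})+L_k(0)$. In view of (ii), it suffices to show that $\log Z_k=L_k(\phi_{k-1})+O(8^{-j})$. Let
$$
f(t)=\int_{-j}^j\gamma(u)\exp\Big(\sum_{m\le M}t^mD^m_k(u)\Big)du.
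$$
By \eqref{DL}, the exponent has modulus at most $1/4$ for complex $|t|\le t_j=c\,g_j^{-1}j^{-2B}$. So $\log f$ is analytic and bounded on that disc. By Cauchy's estimate, $\log f(1)$ differs from the sum of the Taylor coefficients of $\log f$ through order $M$ by $O(t_j^{-M-1})=O(8^{-j})$.

By \eqref{cum}, as formal power series,
$$
\sum_mt^m(W^m_{k-1}-W^m_k)(\phi_{k-1})=\log\int_{\mathbb{R}}\gamma(u)\exp\Big(\sum_mt^mD_k^m(u)\Big)du.
$$
Through order $M$, the coefficients of this integral differ from those of $f$ by $O(e^{-j^2/4})$, again by \eqref{DL}. The same then holds for the logarithms. Finally, (i) and (ii) give $Z_k=f(1)+O(N^{-2}+e^{-j^2/4})$.
\end{proof}

There are fewer than $4^j$ indices of level $j$, so these errors have a bounded sum. The remaining difficulty is that \eqref{UI} grows like a high power of the field. It is overcome by stopping the expansion separately at each site, just before the field becomes rough there.

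\begin{propn}\label{dom}
For admissible $F_k$,
$$
w\le C\ \text{ everywhere},\qquad w(0)\ge c,\qquad |\log\cZ-\mathcal{W}|\le C.
$$
In particular $\pi_0\le Cq$.
\end{propn}
\begin{proof}
Let $j_*$ be a large constant to be chosen. Below, $C_*$ may depend on $j_*$ but $C$ does not. If $J\le j_*$, the claims follow directly from \eqref{logw} and \eqref{G}, so assume $J>j_*$. For $j>j_*$ put
$$
\Omega_j=\{x:\ \Phi_l(x)>l^2\text{ for some }j\le l\le J\},\qquad b_j=|\Omega_j|/\ell_j^2.
$$
Let $\cE$ be the sum of $\xi_k^2$ over the exceptional indices.

We first show that
\begin{equation}\label{bj}
b_j\le C\cE.
\end{equation}
One has $\Phi_l\le Cl+H_l$, where $H_l$ is the contribution of the exceptional indices. By Schur's test, the part of $H_l$ from a single level has Euclidean norm at most $C\ell_l$ times the Euclidean norm of the exceptional coefficients of that level. Hence $\|H_l\|_2^2\le Cl\,\ell_l^2\cE$. For large $j_*$, the inequality $\Phi_l>l^2$ forces $H_l>l^2/2$, which holds at no more than $C\ell_l^2\cE$ sites. Summing over $l\ge j$ proves \eqref{bj}.

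Let $j(x)$ be the largest $j$ with $x\in\Omega_j$, or $j_*$ if there is none. Let $k(x)$ be the last index of level $j(x)$. Telescoping each term $U_{x,N-1}$ of \eqref{logw} back to $k(x)$ gives
\begin{equation}\label{tele}
\log w=\sum_xU_{x,k(x)}-\sum_{j_k\le j_*}G_k+\sum_{j_k>j_*}\Big(\sum_{x\notin\Omega_{j_k}}I_{x,k}-G_k\Big).
\end{equation}

Consider the first sum, and write $j=j(x)$. If $j<J$, then $\Phi_j(x)\le2\Phi_{j+1}(x)\le2(j+1)^2$, so \eqref{UI} gives $|U_{x,k(x)}|\le C\ell_j^{-2}\tau_j$. If $j=J$, the same bound holds because $|U_{x,N-1}|\le2\zeta$. The first sum is thus at most $C_*+C\sum_{j>j_*}\tau_jb_j$ in absolute value.

Next consider the terms of the last sum at a level $j$. By \eqref{UI}, $\sum_{x\notin\Omega_j}|I_{x,k}|\le C\tau_j$ for every $k$ of that level.
\begin{itemize}
\item An exceptional index contributes $-\xi_k^2/4+O(\tau_j)$. There are at most $\cE$ of these.
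\item An index that is neither exceptional nor good contributes $O(\tau_j)$. By \eqref{Phi}, all sites within $\ell_j$ of its center lie in $\Omega_j$. So there are at most $Cb_j$ of these.
\item A good index contributes $O(8^{-j})-\sum_{x\in\Omega_j}I_{x,k}$, by Lemma \ref{step}. Here $\Phi_j(x)\le8j^2\omega_k(x)^3$. Taking $A=3B+3$ in \eqref{UI} shows that all good indices together contribute $O(2^{-j}+\tau_jb_j)$.
\end{itemize}
Using \eqref{G} for the middle sum, and then \eqref{bj},
$$
\log w\le C_*-\frac{\cE}{4}+C\cE\sum_{j>j_*}\tau_j.
$$
Choose $j_*$ so that the last term is at most $\cE/4$. Then $\log w\le C_*$.

If $\cE=0$, every $\Omega_j$ is empty and every index above level $j_*$ is good. The same estimates then give $|\log w|\le C_*$, in particular at $\xi=0$. By (i),
$$
q(\cE=0)\ge\prod_{k\ge1}\big(1+Ce^{-j_k^2/4}\big)^{-1}\ge c.
$$
Hence $\cZ e^{-\mathcal{W}}=\int wq$ lies between two positive constants.
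\end{proof}

\subsection{Evaluation of the approximate marginals}

As written, $D_k$ contains $M$-fold sums over the lattice. These can be avoided because a coarse field is determined very accurately by its values on a coarse grid.

\begin{propn}\label{comp}
There are admissible $F_k$ with the following property. After $CNJ^C$ operations of preprocessing, each $q_k$ can be evaluated and sampled exactly in $CJ^C$ expected operations.
\end{propn}
\begin{proof}
We may assume that $J$ is large. Call a quantity \emph{negligible} if it is $O(e^{-cJ^2})$. It remains so after multiplication by $e^{O(J\log J)}$.

\emph{A local surrogate.} Put $R=J^4$ and $\bar\psi_k=\psi_k\mathbf{1}\{\omega_k\le R\}$, so that $\psi_k-\bar\psi_k$ is negligible. All wavelets are translates of $3J$ functions, which are tabulated by the fast Fourier transform. Let $H$ be a power of two in $[2J^{16},4J^{16})$, and let $\Lambda_j\subset\Lambda$ be the grid of spacing $\max(1,\ell_j/H)$.

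When $\Lambda_j\ne\Lambda_{j+1}$, extend functions from $\Lambda_j$ to $\Lambda_{j+1}$ by tensor product Lagrange interpolation on the $2J^2$ nearest nodes in each direction, continued periodically. This uses values within distance $\ell_j$. The weights of centered midpoint interpolation are at most one in absolute value. So all the interpolations together increase the supremum norm by a factor of at most $(2J^2)^{2J}=e^{O(J\log J)}$.

Given $k$ and $\alpha:\Lambda_{j_k}\to\mathbb{C}$, form a random function $\tilde\alpha$ on $\Lambda$ as follows. For $k'=k+1,\dots,N-1$ in turn, interpolate if $k'$ starts a new level, and then multiply by $e^{iX_{k'}\bar\psi_{k'}}$. The $X_{k'}$ are independent standard normal variables. Let $m!\,\widetilde W^m_k(\alpha)$ be the $m$th cumulant of $\zeta\sum_x\mathrm{Re}\,\tilde\alpha(x)$. It is a polynomial of degree $m$ in the values of $\alpha$ and their conjugates. Its coefficients have absolute sum $e^{O(J\log J)}$.

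\emph{Preprocessing.} These polynomials are computed exactly, for $m\le M$ and decreasing $k$, from the formal identity
$$
\sum_mt^m\widetilde W^m_{k-1}(\alpha)=\log\E\exp\Big(\sum_mt^m\widetilde W_k^m(\alpha e^{iX_k\bar\psi_k})\Big).
$$
On the right, $\alpha$ is first interpolated if $k$ starts a level. Apart from that substitution, a monomial with no variable in the support of $\bar\psi_k$ is unchanged. The others are expanded to order $M$ and averaged using $\E e^{i\theta X_k}=e^{-\theta^2/2}$.

At level $j$, the sites of a monomial of degree $m$ have diameter at most $(2m-1)d$, where $d=2R\ell_j$. Indeed, new monomials are products of monomials that all meet a set of diameter at most $d$, and $(2m'-1)+1+(2m''-1)=2(m'+m'')-1$. A change of level adds at most $4\ell_j$ to the diameter while $d$ doubles.

Hence only $J^C$ monomials meet the support of $\bar\psi_k$. They are stored, and the step costs $J^C$ operations. Each change of level costs $NJ^C$.

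Now take $\alpha=\exp(i\xi_0+i\sum_{1\le k'<k}\xi_{k'}\bar\psi_{k'})$ on $\Lambda_{j_k}$ and put
$$
\widetilde D_k(u)=\sum_{m\le M}\big(\widetilde W_k^m(\alpha e^{iu\bar\psi_k})-\widetilde W^m_k(\alpha)\big).
$$
This involves only the stored monomials and $J^C$ values of $\alpha$, each of which costs $J^C$ operations.

\emph{Accuracy.} Let $j=j_k$, and suppose that $\Phi_j(x_k)\le8j^2$ and $|u|\le j$. We claim that $\widetilde D_k(u)-D_k(u)$ is negligible. Let
$$
Y_x=\cos\Big(\phi_{k-1}(x)+u\psi_k(x)+\sum_{k'>k}X_{k'}\psi_{k'}(x)\Big).
$$
Let $\bar Y_x$ be the same expression with all wavelets truncated. Let $\widetilde Y_x$ be the real part at $x$ of the surrogate started from $\alpha e^{iu\bar\psi_k}$. Then $D_k(u)$ is the change, from $0$ to $u$, in the sum of joint cumulants
$$
\sum_{m\le M}\frac{\zeta^m}{m!}\sum_{x_1,\dots,x_m}\mathrm{cum}(Y_{x_1},\dots,Y_{x_m}),
$$
and $\widetilde D_k(u)$ is the corresponding change for $\widetilde Y$.

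The hypothesis gives $|\xi_{k'}|\le N^C$ for $k'<k$. So $Y_x-\bar Y_x$ is negligible in $L^M$, and $Y$ may be replaced by $\bar Y$. Both $\bar Y_x$ and $\widetilde Y_x$ depend on $u$, or on $X_{k'}$, only if $x$ is within $2R\ell_j$ of the corresponding center. A joint cumulant vanishes when its variables split into two independent groups. For both families, therefore, only tuples inside
$$
Q=\{x:|x-x_k|\le4MR\ell_j\}
$$
contribute to the change. It remains to show that $\widetilde Y_x-Y_x$ is negligible in $L^M$ for $x\in Q$.

The event $\max|X_{k'}|>J$ has negligible probability and $|\widetilde Y_x|\le e^{O(J\log J)}$, so that event may be discarded. Suppose an interpolation occurs after level $l\ge j$, and let $\varphi$ be the untruncated field accumulated through that level. Consider complex points with real part within $3\ell_j$ of $Q$ and imaginary part at most $\ell_l$. There Lemma \ref{wave} and \eqref{Phi} give
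$$
|\nabla\varphi|\le C(j^2R^3+J)/\ell_l\le CJ^{14}/\ell_l.
$$
Thus $|e^{i\varphi}|\le C$ when the imaginary part is at most $\ell_lJ^{-14}$. By Cauchy's estimate and the Lagrange remainder formula, the error in interpolating $e^{i\varphi}$ is at most $CJ^2(J^{16}/H)^{2J^2}$, which is negligible. Each truncation also commits a negligible error. There are $O(N)$ errors, each amplified by at most $e^{O(J\log J)}$. This proves the claim.

\emph{Definition of $F_k$.} For every $\xi$, the function $\widetilde D_k$ is a sum of $J^C$ exponentials $e^{i\theta u}$ with $|\theta|\le C$ and coefficients $e^{O(J\log J)}$. Its Taylor polynomial $p_k$ of degree $J^2$ therefore differs from it negligibly on $[-j,j]$. Replace $p_k$ by zero unless $|p_k|<\tau_j$ throughout $[-j,j]$. Sturm's theorem decides this in $J^C$ operations. By \eqref{DL} and the claim, no replacement occurs under the conditions of (ii) if $j_1$ is large. On $[-j,j]$ define
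$$
e^{F_k}=\sum_{r=0}^{2J^2}\frac{p_k^r}{r!},
$$
and put $F_k(u)=u^2/4$ elsewhere. The sum lies between $1$ and $e^{p_k}$ and differs negligibly from $e^{p_k}$. So (i) and (ii) hold.

The constant $Z_k$ is an explicit combination of truncated Gaussian moments. Finally, $q_k(u)\le Ce^{-u^2/4}$, so rejection from a Gaussian samples $q_k$ in a bounded expected number of trials.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take the $F_k$ of Proposition \ref{comp}. Proposition \ref{dom} gives $\pi_0\le Cq$. The field $\phi$, and with it $V(\phi)$, is recovered from $\xi$ by $O(J)$ fast Fourier transforms, so a sweep has the stated cost. The kernel of Algorithm \ref{alg} dominates $\pi_0/C$ from every state, which gives the rate of convergence (see \cite{MT}). For exact samples, draw $\xi$ from $q$ and accept it with probability $c\,w(\xi)/w(0)$. This ratio is computable, since $\cZ$ and $\mathcal{W}$ cancel. By Proposition \ref{dom}, the probability is at most one for a suitable $c$, and its mean is bounded below.
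\end{proof}

\section{Comparison with multi-grid Monte Carlo}

A \emph{line update} in the direction $f\in\mathbb{R}^\Lambda$ is a Markov kernel that moves $\phi$ only within $\phi+\mathbb{R}f$ and is self-adjoint and nonnegative on $L^2(\pi_0)$. Examples are the heat bath update and any lazy Metropolis-Hastings update along the line.

In a multi-grid method with linear interpolation operators, the heat bath update of one coarse variable is a line update along the interpolated basis vector \cite{GS}. So every cycle is a sequence of line updates, however much work it devotes to the coarse grids. The next theorem charges only one unit for each update, whatever the support of its direction.

\begin{thm}\label{lower}
Let $4\pi<\beta<8\pi$, $\lambda>0$, and let $N$ be large. There is an observable $\mathcal{O}$, with $|\mathcal{O}|=1$ and $\Var\,\mathcal{O}\ge c$, that has the following property. Let $Y^0\sim\pi_0$, and let $Y^T$ result from any $T$ line updates, chosen deterministically or at random independently of the chain. Then
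$$
\mathrm{Re}\ \mathbf{Corr}\big[\mathcal{O}(Y^T),\mathcal{O}(Y^0)\big]\ \ge\ 1-C(\log N)^8\Big(\frac{T}{N^{\beta/2\pi-2}}\Big)^{1/2}.
$$
The constants depend only on $\beta$ and $\lambda$.
\end{thm}

In this section expectations are taken under $\pi_0$. Put
$$
K=N\zeta^2=\lambda^2N^{\beta/4\pi-1},\qquad \mu=\E\cos\phi(x).
$$
The observable is
$$
\mathcal{O}=e^{i\Theta},\qquad \Theta(\phi)=\frac1N\sum_x\Big(\phi(x)-\frac{\sin\phi(x)}{\mu}\Big).
$$
The idea is that the fine variables record the phase of the coarse field, and the sum of sines reads this record. It cancels the leading change in the mean of $\phi$ under a move that leaves the fine variables in place.

For $a\in\mathbb{C}^\Lambda$, let $\cZ(a)$ be the mean of $\exp\sum_x\mathrm{Re}(a_xe^{i\phi(x)})$ under the measure \eqref{target} with $V=0$. Thus $\cZ=\cZ(\zeta)$.

\begin{lem}\label{corr}
For large $N$, one has $\zeta/4\le\mu\le C\zeta$. For real $a$ and $h$,
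\begin{gather}
\E\Big(\sum_xa_x(\cos\phi(x)-\mu)\Big)^2+\E\Big(\sum_xa_x\sin\phi(x)\Big)^2\le C\|a\|_2^2,\label{lin}\\
\int\sqrt{\pi_0(\phi)\pi_0(\phi+h)}\,d\phi\le\exp\Big(-\frac{\|\nabla h\|_2^2}{8\beta}-\frac{\zeta^2}{8}\sum_x\sin^2\frac{h(x)}2\Big).\label{overlap}
\end{gather}
\end{lem}
\begin{proof}
Two classical facts are used (see \cite{FP}). First, $\cZ(a)\le\cZ(|a|)$. This follows on expanding the exponential, because the free measure has nonnegative Fourier coefficients.

Second, for activities $a_x\ge0$ the variables $\cos\phi(x)$ have nonnegative covariances. To see this, write two independent free fields as $u+v$ and $u-v$, where $u$ and $v$ are independent, each with half the covariance and a uniform mean. The sum and difference of the two cosines at a site are $2\cos u\cos v$ and $-2\sin u\sin v$. So the duplicated covariance expands into a sum of squares with nonnegative coefficients.

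It follows that $\partial\log\cZ/\partial a_x$ is at least its value when all other activities vanish. In that case $\phi(x)$ has density proportional to $e^{a_x\cos}$ on the circle. Hence
\begin{equation}\label{mono}
\partial\log\cZ/\partial a_x\ge a_x/4\qquad\text{on }[0,1]^\Lambda,
\end{equation}
and in particular $\mu\ge\zeta/4$. Shifting $\phi$ by $h/2$ shows that the integral in \eqref{overlap} equals
$$
e^{-\|\nabla h\|_2^2/8\beta}\,\cZ\big(\zeta\cos(h/2)\big)/\cZ(\zeta).
$$
The first fact and \eqref{mono} now give \eqref{overlap}.

By Proposition \ref{dom}, applied with coupling $t\lambda$,
$$
\log\cZ(t\zeta)=P(t)+O(1)\quad(0<t\le2),\qquad P(t)=\sum_{m\le M}t^mW_0^m(0).
$$
Here $W_0^1(0)=O(1)$ by Lemma \ref{wave}(b). For $m\ge2$, \eqref{DL} gives $|W_0^m(0)|\le C\sum_j4^jg_j^2\le CK$, since $\kappa<1$. Taking $t=1\pm K^{-1/2}$ yields
$$
\E\exp\big(\pm(V-P'(1))/\sqrt K\big)\le C.
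$$
Therefore $\E V\le CK$, which is $\mu\le C\zeta$, and $\Var\,V\le CK$.

The covariance matrix of the cosines has nonnegative entries. By translation invariance its row sums equal $\Var\,V/K\le C$. This bounds the first term of \eqref{lin}. For the second term, the first fact gives
$$
\E\, e^{t\sum a_x\sin\phi(x)}\le\cZ\big(\sqrt{\zeta^2+t^2a^2}\big)/\cZ(\zeta).
$$
Both sides are even in $t$ and equal one at $t=0$. Comparing the coefficients of $t^2$ bounds the second term by $\mu\|a\|_2^2/\zeta$.
\end{proof}

\begin{propn}\label{slow}
Let $f$ have mean zero and $\|\nabla f\|_2^2=\beta$. Draw $\phi$ from $\pi_0$, and draw $\phi'$ from the conditional distribution on the cylinder $\{\phi+s+tf:\ s\in[0,2\pi),\ t\in\mathbb{R}\}$. Then, uniformly in $f$,
$$
\E|\mathcal{O}(\phi')-\mathcal{O}(\phi)|^2\le CJ^{16}K^{-2}.
$$
\end{propn}
\begin{proof}
Write $\phi'=\phi+h$ with $h=s+tf$, and let $p_\phi(s,t)$ be the conditional density. Since $\|f\|_2^2\le CN$, the Hessian of $\log p_\phi$ is bounded below by $-CN$. Integrating near a maximum shows that $p_\phi\le CN$. The joint density of $(\phi,s,t)$ is
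$$
\pi_0(\phi)p_\phi(s,t)=\sqrt{\pi_0(\phi)\pi_0(\phi+h)}\ \sqrt{p_\phi(0,0)p_\phi(s,t)}.
$$
So by \eqref{overlap}, outside an event of probability $CNe^{-J^2/16}$,
\begin{equation}\label{typ}
|t|\le J,\qquad\sum_x\sin^2(h(x)/2)\le J^2\zeta^{-2}.
\end{equation}

Assume \eqref{typ}, and subtract a multiple of $2\pi$ from $h$ so that it has a median in $[-\pi,\pi]$. This does not change $\mathcal{O}(\phi')$. Lemma \ref{wave}(b) and the Cauchy-Schwarz inequality give $\|f\|_\infty\le C\sqrt J$, so $\|h\|_\infty\le CJ^{3/2}$.

For $r\in[\pi,5\pi/4]$, the set $\{h>r\}$ has at most $N/2$ sites. By the isoperimetric inequality, it has at least $c|\{h>5\pi/4\}|^{1/2}$ boundary edges. Each such edge either has $|\nabla h|\ge\pi/4$ or has $\sin^2(h/2)\ge1/2$ at its endpoints. By \eqref{typ}, there are at most $CJ^2\zeta^{-2}$ edges of the second kind. Integrating over $r$ gives
$$
|\{h>5\pi/4\}|^{1/2}\le C\|\nabla h\|_2^2+CJ\zeta^{-1}\|\nabla h\|_2\le CJ^2\zeta^{-1}.
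$$
The same holds for $-h$. Where $|h|\le5\pi/4$, one has $h^2\le C\sin^2(h/2)$. Thus $\|h\|_2^2\le CJ^7\zeta^{-2}$, and for large $J$ the increment lies in
$$
\mathcal{H}=\{h\in\mathrm{span}(1,f):\ \|h\|_\infty\le J^2,\ \|h\|_2\le J^4/\zeta\}.
$$

By the addition formula for the sine,
$$
\Theta(\phi+h)-\Theta(\phi)=\frac1N\sum_x(h-\sin h)-\frac{\mathcal{R}(h)}{N\mu},
$$
where
$$
\mathcal{R}(h)=\sum_x\big(\sin h\,(\cos\phi-\mu)+(\cos h-1)\sin\phi\big).
$$
On $\mathcal{H}$ the first term is at most $\|h\|_2^2/N\le J^8/K$ in absolute value.

Since $h$ depends on $\phi$, the second term must be bounded uniformly on $\mathcal{H}$. Choose $h_1,h_2\in\mathcal{H}$ spanning a parallelogram of maximal area. Every $h\in\mathcal{H}$ then equals $s_1h_1+s_2h_2$ with $|s_1|,|s_2|\le1$. On this square,
$$
\sup\mathcal{R}^2\le C\int\big(\mathcal{R}^2+(\partial_{s_1}\mathcal{R})^2+(\partial_{s_2}\mathcal{R})^2+(\partial_{s_1}\partial_{s_2}\mathcal{R})^2\big)\,ds_1ds_2.
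$$
For fixed $s_1,s_2$, each of the four functions is a sum of the two expressions in \eqref{lin}, with deterministic coefficient vectors of norm at most $CJ^6/\zeta$. Hence $\E\sup_{\mathcal{H}}\mathcal{R}^2\le CJ^{12}\zeta^{-2}$. Dividing by $(N\mu)^2\ge N^2\zeta^2/16$ gives $CJ^{12}K^{-2}$. The event on which \eqref{typ} fails contributes less than this, because $|\mathcal{O}|=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{lin}, $\E(\Theta-\xi_0)^2\le C/K$, which tends to zero. Since $\pi_0\le Cq$ and $\xi_0$ is uniform under $q$, the density of $\xi_0$ is bounded. So $|\E e^{i\xi_0}|\le1-c$, and $\Var\,\mathcal{O}\ge c$ for large $N$.

Let $P$ be a line update. Its direction lies in $\mathrm{span}(1,f)$ for some $f$ as in Proposition \ref{slow}. Let $\Pi$ be conditional expectation given the corresponding cylinder. Then $P\Pi=\Pi$ and $0\le P\le1$, so in $L^2(\pi_0)$,
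$$
\langle\mathcal{O},(1-P)\mathcal{O}\rangle\le\|\mathcal{O}-\Pi\mathcal{O}\|^2\le CJ^{16}K^{-2}.
$$
For any $u$ one has $Pu-\mathcal{O}=P(u-\mathcal{O})-(1-P)\mathcal{O}$. Convexity of the square, applied in the spectral representation of $P$, gives
$$
\|Pu-\mathcal{O}\|^2\le\|u-\mathcal{O}\|^2+\langle\mathcal{O},(1-P)\mathcal{O}\rangle.
$$
By induction, $\|P_1\cdots P_T\mathcal{O}-\mathcal{O}\|^2\le CTJ^{16}K^{-2}$ for any line updates $P_1,\dots,P_T$. Since $K^2=\lambda^4N^{\beta/2\pi-2}$, the theorem follows from the Cauchy-Schwarz inequality. For a random sequence of updates, condition on the sequence.
\end{proof}

\section{Conclusion}

For the sine-Gordon model with $\beta<8\pi$, a fixed number of orders of perturbation theory, protected against rough fields, gives marginals accurate enough for exact sampling at a polylogarithmic cost per site. For $\beta>6\pi$, every scheme of line updates needs at least $n^{\beta/\pi-6-o(1)}$ updates per site. In this range, integrating out the fine variables is faster than holding them fixed by a power of the lattice size.

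These are statements about scaling. The constants in Theorem \ref{upper} are very large and depend on $\lambda$, which plays the role of the physical volume. The power of the logarithm grows as $\beta\to8\pi$, and nothing is claimed for $\beta\ge8\pi$. Theorem \ref{lower} does not cover over-relaxation, or methods whose directions depend on the state, such as cluster algorithms and hybrid Monte Carlo.

\end{document}
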